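# Recognizing Sums of Ridge Functions Two Variables at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a function on $\mathbb R^n$ which is a finite sum of continuous ridge functions in each pair of its variables is a finite sum of continuous ridge functions. The directions and the number of terms may depend arbitrarily on the other variables, and no joint regularity is assumed. If $m$ terms suffice on every plane, then $m$ terms suffice on $\mathbb R^n$ up to a polynomial of degree at most $2m-2$. This degree is best possible. For neural networks with a bounded transfer function no polynomial is needed.

## 1. INTRODUCTION

By a *ridge function* we mean a function $g(\mathbf a\cdot\mathbf x)$ on $\mathbb R^n$, with *profile* $g\in C(\mathbb R)$ and *direction* $\mathbf a\ne\mathbf 0$. Proportional directions are regarded as equal. Sums of such functions occur in tomography, statistics and neural networks; see the books of Pinkus [13] and Ismailov [10].

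We write $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$ for the space of all sums
$$\sum_{i=1}^m g_i(\mathbf a^i\cdot\mathbf x)$$
with the given directions, $\mathcal R_m$ for the union of these spaces over all choices of directions, and $\mathcal R=\bigcup_m\mathcal R_m$. For a fixed $\sigma\in C(\mathbb R)$ we also consider
$$\mathcal N_m=\Big\{\sum_{i=1}^m c_i\sigma(\mathbf a^i\cdot\mathbf x-b_i):\ \mathbf a^i\in\mathbb R^n,\ b_i,c_i\in\mathbb R\Big\},\qquad \mathcal N=\bigcup_m\mathcal N_m .$$
Zero weights are allowed in $\mathcal N_m$, so that restrictions of networks are networks. The number of variables will be clear from the context.

Buhmann and Pinkus [5] asked how membership in such sets can be recognized. They noted that in two variables the sums with distinct directions $(a_i,b_i)$ are the continuous distributional solutions of
$$\prod_{i=1}^m(b_i\partial_x-a_i\partial_y)f=0, \tag{1.1}$$
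and that the situation is less simple in higher dimensions. Their method for finding the directions of a function known to be in $\mathcal R_m$ is also two-dimensional: it applies Prony's method to derivatives of order $2m-1$, one plane at a time.

This suggests a question. *Can membership itself be decided in two variables?* The difficulty is that representations on different planes need not have anything to do with one another. For example, $g(x+yz)$ is a single ridge function of $(x,y)$ for each $z$, and of $(x,z)$ for each $y$, but its directions move.

We show that the answer is yes. Call a function obtained from $f$ by fixing all but two coordinates a *slice* of $f$.

* If all slices of $f$ are in $\mathcal R$, then $f\in\mathcal R$ (Theorem 5). No pair of variables can be left out.
* If $f$ is in $\mathcal R_m$ on every affine plane, then it differs from an element of $\mathcal R_m$ by a polynomial of degree at most $2m-2$. The degree is sharp (Theorem 8).
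* If $f$ is in $\mathcal N$ on every affine plane, then $f\in\mathcal N$. For bounded $\sigma$ the same holds for $\mathcal N_m$ (Theorem 9). Here slices are not enough.

The earlier criteria known to us prescribe the directions. Diaconis and Shahshahani [7] characterized the smooth elements of $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$ up to polynomials, and Aliev and Isgandarli [2] treated continuous functions. The regularity of profiles is studied in [5, 12, 3], and Aliev [1] recently showed that the polynomial remainder in [3] cannot be removed. Identification methods such as [5, 8] allow unknown directions but assume that a representation exists. Our results are closer in form to Hartogs' theorem, to its analogue for polynomials [6], and to the theorem of Bochnak and Siciak [4] on functions analytic on every plane.

## 2. ESSENTIAL DIRECTIONS AND SMOOTHNESS

Let $\Pi_k$ denote the polynomials of total degree at most $k$. Each element of $\Pi_k$ is a finite sum of ridge polynomials of degree at most $k$, and in the plane any $k+1$ distinct directions suffice [13]. Thus Proposition 1 of [5] gives the following.

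**PROPOSITION 1** (Buhmann and Pinkus). *If a finite sum of ridge functions with distinct directions is a polynomial, then every profile is a polynomial.*

Consequently, in a representation of $f\in\mathcal R$ with distinct directions, those which carry nonpolynomial profiles depend only on $f$. We call them *essential*.

Put $\Delta_{\mathbf c}f(\mathbf x)=f(\mathbf x+\mathbf c)-f(\mathbf x)$, and let $\mathbf e^1,\dots,\mathbf e^n$ be the unit vectors. A *box* is a nonempty product of bounded open intervals. A function of two variables has *type $N$* if
$$u(x,y)=\sum_{k=1}^N g_k(x+\alpha_ky),\qquad |\alpha_k|\le N .$$
Every bivariate element of $\mathcal R$ acquires some type when it is differenced in $x$, or convolved in $x$ with the derivative of a test function.

A function of type $N$ satisfies $\prod_k\Delta_{s(-\alpha_k,1)}u=0$. This expresses $u(x,y)$ through values at the heights $y+s,\dots,y+Ns$. Taking $s$ small, of either sign, and repeating, we see that
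$$u=0\ \text{on a strip } \mathbb R\times(y_1,y_2)\quad\Longrightarrow\quad u\equiv0. \tag{2.1}$$

The next fact is classical.

**LEMMA 2.** *Let $f(x,\mathbf x')$ be continuous in $x\in\mathbb R$ and in $\mathbf x'\in\mathbb R^{n-1}$ separately. Then $\mathbf x'\mapsto f(\cdot,\mathbf x')\in C(\mathbb R)$ is continuous, for locally uniform convergence, at every point of a residual set $\Omega$. In particular, $f$ is continuous at every point of $\mathbb R\times\Omega$.*

*Proof.* Piecewise linear interpolation in $x$ at the nodes $\mathbb Z/\nu$ exhibits the map as a pointwise limit of continuous maps into a separable metrizable space. By Baire's theorem [11, Theorem 24.14], such a limit has a residual set of continuity points. ∎

Convolution in all variables would mix uncountably many slices, whose directions may differ. We therefore convolve in one variable only. On a suitable box this is enough.

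**PROPOSITION 3.** *Let $n\ge3$. Assume that all slices of $f$ are in $\mathcal R$, and that $f$ is continuous on each hyperplane $x_j=\mathrm{const}$, $j=1,\dots,n$. For $\phi\in C_0^\infty(\mathbb R)$ put*
$$u(\mathbf x)=\int\phi'(t)f(\mathbf x-t\mathbf e^1)\,dt .$$
*Given a bounded open interval $X$ and a box $B\subset\mathbb R^{n-1}$, there is a box $B'\subset B$ such that $u\in C^\infty(X\times B')$.*

*Proof.* By Lemma 2 we can shrink $B$ so that $f$ is bounded on $(X-\operatorname{supp}\phi)\times B$. Every derivative $\partial_1^au$ is then bounded on $X\times B$.

Fix $j\ge2$. Write $x=x_1$, $y=x_j$, and $\mathbf w$ for the other variables. Each $u(\cdot,\cdot,\mathbf w)$ has some type, with smooth profiles. By the Baire category theorem we can shrink $B=I\times B_0$ so that one type $N$ serves for a dense set of $\mathbf w\in B_0$.

Any $v$ of type $N$ with smooth profiles satisfies
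$$\partial_y^Nv=\sum_{b<N}c_b\,\partial_x^{N-b}\partial_y^bv,$$
with the $c_b$ bounded in terms of $N$. Let $V$ be integration in $y$ from the left endpoint of $I$. Then
$$v(x,y)=\sum_{b<N}c_b\,V^{N-b}\partial_x^{N-b}v(x,y)+p_x(y),\qquad p_x\in\Pi_{N-1}.$$
This identity bounds $p_x$ on $I$, and Markov's inequality then bounds $p_x'$. Differentiating the identity once, we obtain
$$\|\partial_yv\|\le C\max_{0\le a\le N}\|\partial_x^av\|,$$
where the norms are suprema over $X\times I$ and $C=C(N,I)$. All derivatives of $v$ again have type $N$, so
$$\|\partial_y^rv\|\le C^r\max_{0\le a\le rN}\|\partial_x^av\|.$$

Hence $|\partial_y^ru|\le C_r$ on $X\times I$, uniformly over a dense set of $\mathbf w$. This bound can be expressed by $r$th differences in $y$. Since $u$ is continuous in $\mathbf w$ for fixed $x,y$, it holds for all $\mathbf w\in B_0$.

After doing this for $j=2,\dots,n$, we have a box $X\times B'$ on which every pure derivative $\partial_j^ru$ is bounded. There $u$ is Lipschitz, and the distribution $\sum_j\partial_j^{2r}u$ is a bounded function for every $r$. Elliptic regularity gives $u\in C^\infty$. ∎

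## 3. $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$

We first treat directions which do not move. Say that the pair of variables $(x_i,x_j)$ is *uniform* for $f$ if there are pairwise independent nonzero vectors $\mathbf c^1,\dots,\mathbf c^r\in\operatorname{span}\{\mathbf e^i,\mathbf e^j\}$ such that
$$\Delta_{s_1\mathbf c^1}\cdots\Delta_{s_r\mathbf c^r}f\equiv0\qquad\text{for all } s_1,\dots,s_r\in\mathbb R. \tag{3.1}$$

**PROPOSITION 4.** *Assume that $f$ is continuous in $x_1$ and in $\mathbf x'=(x_2,\dots,x_n)$ separately, and that every pair of variables is uniform for $f$. Then $f\in\mathcal R$.*

*Proof.* We begin by showing that $f$ is continuous. For the pair $(x_1,x_j)$ we may assume that one of the vectors in (3.1) is $\mathbf e^1$ and that the others have the form $\mathbf e^j-\alpha\mathbf e^1$. Put $v(h,\mathbf x)=\Delta_{h\mathbf e^1}f(\mathbf x)$. Use a common step $s_j$ for the other vectors, and expand (3.1) for $j=2,\dots,n$ in turn. This gives a finite sum
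$$v(h,\mathbf x)=\sum\pm\,v(h,\,x_1+\beta,\,x_2+k_2s_2,\dots,x_n+k_ns_n).$$
The shifts $\beta$ do not depend on $h$ or $\mathbf x$, and the $k_j$ are positive integers from a fixed finite range.

For each $(k_j)$, the map $(s_j)\mapsto(x_j+k_js_j)$ is a homeomorphism of $\mathbb R^{n-1}$. Given $\mathbf x$, we can therefore choose $(s_j)$ so that all these points lie in the set $\Omega$ of Lemma 2. It follows that $v$ is continuous at $(h,\mathbf x)$. Hence $f(\mathbf x)=f(0,\mathbf x')+v(x_1,(0,\mathbf x'))$ is continuous.

Now (3.1) gives $P_{ij}(D)f=0$ in the sense of distributions, where $P_{ij}(\xi)=\prod_k(\mathbf c^k\cdot\xi)$. Let $\mathcal I\subset\mathbb R[\xi]$ be the ideal generated by all the $P_{ij}$.

Fix $i$ and set $\xi_i=1$. Each $P_{ij}$, $j\ne i$, becomes a nonzero polynomial in $\xi_j$ with only simple real zeros. The quotient by these $n-1$ polynomials is the algebra of all functions on a finite, possibly empty, grid. Every ideal of that algebra consists of all functions vanishing on some subset. Thus the nonzero real zeros of $\mathcal I$ are the multiples of finitely many distinct directions $\mathbf a^1,\dots,\mathbf a^m$. Moreover, a form vanishing at these directions lies in $\mathcal I$ after multiplication by a power of $\xi_i$.

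This holds for each $i$, and the ideal generated by such forms is finitely generated. So there is a $K\ge m$ such that every form of degree at least $K$ which vanishes at $\mathbf a^1,\dots,\mathbf a^m$ belongs to $\mathcal I$.

Choose forms $L_k$ of degree $K$ with $L_k(\mathbf a^l)=\delta_{kl}$. If $\mathbf c\perp\mathbf a^k$, then $(\mathbf c\cdot\xi)L_k\in\mathcal I$. Therefore $L_k(D)f=g_k^{(K)}(\mathbf a^k\cdot\mathbf x)$ for some distribution $g_k$ on $\mathbb R$. For any form $p$ of degree $K$ we have $p-\sum_kp(\mathbf a^k)L_k\in\mathcal I$, whence
$$p(D)\Big(f-\sum_kg_k(\mathbf a^k\cdot\mathbf x)\Big)=0 .$$
The expression in parentheses is therefore a polynomial.

It remains to see that $g_k$ is continuous. We isolate it as in [7, 5], using averages in place of derivatives. For $l\ne k$ choose $\mathbf d^l$ with $\mathbf d^l\cdot\mathbf a^l=0$ and $\mathbf d^l\cdot\mathbf a^k=1$. Let
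$$S_lf(\mathbf x)=\int\psi(t)f(\mathbf x-t\mathbf d^l)\,dt,$$
where $\psi$ is a test function of integral one. The continuous function $\prod_{l\ne k}(1-S_l)f$ differs from $g_k(\mathbf a^k\cdot\mathbf x)$ by a smooth function. Thus $f$ is an element of $\mathcal R(\mathbf a^1,\dots,\mathbf a^m)$ plus a polynomial. ∎

## 4. $\mathcal R$

**THEOREM 5.** *Let $n\ge2$, and let $f:\mathbb R^n\to\mathbb R$ be any function all of whose slices are in $\mathcal R$. Then $f\in\mathcal R$.*

A simple case shows why the directions cannot move. Suppose that $f(x,y,z)$ is smooth, that its first partial derivatives do not vanish, and that each slice is one ridge function. Then $f_y=\alpha(z)f_x$ and $f_z=\beta(y)f_x$. Cross differentiation gives $\alpha'(z)=\beta'(y)$, so $\alpha$ is affine. Interchanging $x$ and $y$ shows that $1/\alpha$ is affine too. Hence $\alpha$ is constant.

Two lemmas extend this calculation to sums. The first is a formal power series statement in the spirit of the work of A. L. Ronkin [15] and L. I. Ronkin [16] on functions which are exponential polynomials in individual variables.

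**LEMMA 6.** *Let $\gamma_0,\dots,\gamma_m\in\mathbb C[[z]]$ have distinct constant terms, and let $c_0,\dots,c_m\in\mathbb C[[z]][y]$. Assume that*
$$F=\sum_kc_k(y,z)e^{\gamma_k(z)y}$$
*is annihilated by a nonzero operator $\sum_{r=0}^Nq_r(y)\partial_z^r$ with $q_r\in\mathbb C[[y]]$. Then $\gamma_k''=0$ whenever $c_k\ne0$.*

*Proof.* Let $\mathcal E\subset\mathbb C[[y]]$ be the ring of exponential polynomials. Put $\delta_k=\gamma_k-\gamma_k(0)$ and $F_k=c_ke^{\delta_ky}\in\mathbb C[y][[z]]$. Then
$$F=\sum_ke^{\gamma_k(0)y}F_k\in\mathcal E[[z]].$$

Call an element of $\mathcal E[[z]]$ *recurrent* if it is annihilated by a nonzero element of $\mathcal E[\partial_z]$. The latter ring is a commutative domain, so the recurrent series form an $\mathcal E$-module. The hypothesis is a homogeneous linear system for $q_0,\dots,q_N$ with coefficients in $\mathcal E$. Rank is unchanged by field extension, so this system has a nonzero solution in $\mathcal E$. Thus $F$ is recurrent.

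For $h\in\mathbb C$, the rule $p(y)e^{\gamma y}\mapsto e^{\gamma h}p(y)e^{\gamma y}$ defines an automorphism of $\mathcal E$. Hence
$$\sum_ke^{\gamma_k(0)h}e^{\gamma_k(0)y}F_k$$
is recurrent for every $h$. The functions $h\mapsto e^{\gamma_k(0)h}$ are linearly independent, so each $F_k$ is recurrent. By the rank argument again, there are polynomials $p_r(y)$, not all zero, with $\sum_rp_r\partial_z^rF_k=0$. Equivalently,
$$\sum_rp_r(y)\,(\partial_z+\delta_k'y)^rc_k=0 .$$

Suppose $c_k\ne0$, and let $c(z)$ be its leading coefficient in $y$. Let $S$ be the set of $r$ for which $r+\deg p_r$ is largest, and let $\kappa_r$ be the leading coefficient of $p_r$. The highest power of $y$ gives
$$c\sum_{r\in S}\kappa_r(\delta_k')^r=0.$$
Since $\mathbb C[[z]]$ is a domain, $\delta_k'$ is a root of a nonzero complex polynomial, and so is constant. ∎

**LEMMA 7.** *Let $u(x,y,z)$ be smooth on a box $X\times I\times J$. Let $\alpha_0,\dots,\alpha_m\in C^\infty(J)$ have distinct values at each point. Fix $k$ and $z_0\in J$, and assume:*

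(a) $\prod_l(\partial_y-\alpha_l(z)\partial_x)u=0$;

(b) *for each $y\in I$, some nonzero form in $\partial_x,\partial_z$ annihilates $u(\cdot,y,\cdot)$;*

(c) *for each $y\in I$, the function $\prod_{l\ne k}(\partial_y-\alpha_l(z_0)\partial_x)u(\cdot,y,z_0)$ is not a polynomial on $X$.*

*Then $\alpha_k''(z_0)=0$.*

*Proof.* The set of $y$ for which the functions $\partial_x^{N-r}\partial_z^ru(\cdot,y,\cdot)$, $0\le r\le N$, are linearly dependent is closed. By (b) and the category theorem, it contains an interval for some $N$. Let $\rho$ be the least integer such that the functions with $r\le\rho$ are dependent throughout some interval. Those with $r<\rho$ are independent at some point of that interval.

Replace $u$ by $\partial_x^{N-\rho}u$, which preserves (a) and (c). On a smaller interval, Cramer's rule gives smooth functions $q_r$ with
$$\partial_z^\rho u=\sum_{r<\rho}q_r(y)\,\partial_x^{\rho-r}\partial_z^ru. \tag{4.1}$$
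Translate so that this interval contains $0$ and $z_0=0$.

Let an indeterminate $T$ act as $\partial_x$. Let $M$ be the $\mathbb C[T]$-module generated by the functions
$$u_{ab}=\partial_y^a\partial_z^bu(\cdot,0,0).$$
Differentiating (a) and (4.1), and using induction on $a+b$, we see that the $u_{ab}$ with $a\le m$ and $b<\rho$ generate $M$. Hence $M$ is a finite direct sum of modules of the forms $\mathbb C[T]$ and $\mathbb C[T]/(T-\lambda)^p$.

Let $v\in M$ be the function in (c) with $y=0$. No power of $T$ annihilates $v$. So $v$ has a nonzero component either in a free summand or in a summand with $\lambda\ne0$. In the first case, reduce that component modulo a suitable $T-\lambda$. In both cases we obtain a homomorphism
$$\chi:M\to\Lambda=\mathbb C[T]/(T-\lambda)^p,\qquad\lambda\ne0,\quad\chi(v)\ne0 .$$

The series
$$U=\sum_{a,b}\chi(u_{ab})\frac{y^az^b}{a!\,b!}\in\Lambda[[y,z]]$$
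satisfies (a) and (4.1), with $\partial_x$ replaced by $T$ and the coefficients replaced by their Taylor series. The differences $(\alpha_l-\alpha_{l'})T$, $l\ne l'$, are units of $\Lambda[[z]]$. Solving a Vandermonde system for the first $m+1$ coefficients in $y$, we conclude from (a) that
$$U=\sum_lC_l(z)e^{\alpha_l(z)Ty},\qquad C_l\in\Lambda[[z]].$$
Here $C_k(0)\ne0$, because $\chi(v)$ is a multiple of it.

Choose a $\mathbb C$-linear functional $\mu$ on $\Lambda$ with $\mu(C_k(0))\ne0$. Since $T-\lambda$ is nilpotent, $F=\mu(U)$ has the form in Lemma 6, with $\gamma_l=\lambda\alpha_l$ and $c_k\ne0$.

Write (4.1) as $Q(y,T,\partial_z)U=0$. The operator $Q(y,\lambda,\partial_z)$ differs from this one by a multiple of $T-\lambda$, and $y,T,\partial_z$ commute. So $Q(y,\lambda,\partial_z)^p$ annihilates $U$, and hence $F$. It is monic in $\partial_z$, and Lemma 6 applies. ∎

*Proof of Theorem 5.* We use induction on $n$, the case $n=2$ being trivial. Let $n\ge3$. By induction, $f$ is continuous on each hyperplane $x_j=\mathrm{const}$. By Proposition 4 it suffices to show that every pair of variables is uniform. Consider $(x,y)=(x_1,x_2)$, and denote the other variables by $\mathbf w$.

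*Step 1: a dense set of comparable slices.* For each $\mathbf w$ write
$$f(x,y,\mathbf w)=\sum_{k=1}^mg_k(x+\alpha_ky)+g_0(x)+g_\infty(y)+p(x,y). \tag{4.2}$$
Here $p$ is a polynomial, $g_1,\dots,g_m$ are not polynomials, and $\alpha_1<\dots<\alpha_m$ are nonzero. All these objects, including $m$, depend on $\mathbf w$.

Fix an approximate identity $\{\phi_\nu\}\subset C_0^\infty(\mathbb R)$. If a continuous $g$ is not a polynomial, then $\phi_\nu*g$ is a polynomial for only finitely many $\nu$. Indeed, consideration of $\phi_\mu*\phi_\nu*g$ shows that all such polynomials have the same degree, and $\phi_\nu*g\to g$ locally uniformly. So for each $\mathbf w$ there are positive integers $\nu,N$ such that:

* $\deg p<N$;
* for $1\le k\le m$ and $0\le y\le1$, the function $x\mapsto(\phi_\nu*g_k)(x+\alpha_ky)$ is not a polynomial on $(-N,N)$;
* the corresponding statement holds with $x$ and $y$ interchanged, that is, for the profiles $g_k(\alpha_k\,\cdot)$ and the slopes $1/\alpha_k$.

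There are countably many triples $(m,\nu,N)$. One of them therefore serves for all $\mathbf w$ in a set $W$ which is dense in some box $J$. We shall shrink $J$ several times. If $m=0$, go directly to Step 4.

*Step 2: the slopes extend smoothly.* Let $u$ be the convolution of $f$ in $x$ with $\phi_\nu^{(N)}$, and put $X=(-N,N)$. By Proposition 3 we may assume that $u$ is smooth on $X\times I\times J$, with $I\subset(0,1)$. For $\mathbf w\in W\cap J$,
$$u=\sum_{k=0}^mG_k(x+\alpha_ky),\qquad\alpha_0=0,\quad G_k=\phi_\nu^{(N)}*g_k .$$
For these $\mathbf w$, a form $P(\partial_x,\partial_y)$ annihilates $\partial_yu$ on $X\times I$ if and only if $P(1,\alpha_k)=0$ for $k=1,\dots,m$. For necessity, eliminate the other terms with the operators $\partial_y-\alpha_l\partial_x$ and use Step 1.

Consequently the $m+1$ functions
$$\partial_x^{m-r}\partial_y^{r+1}u(\cdot,\cdot,\mathbf w),\qquad0\le r\le m,$$
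satisfy exactly one linear relation up to a factor. Its coefficients are those of $\prod_{k=1}^m(t-\alpha_k)$. By density these functions are dependent for all $\mathbf w\in J$. Near a point of $W\cap J$ the first $m$ of them remain independent, so the monic polynomial describing the relation has smooth coefficients. Its zeros are real, simple and nonzero at that point, and remain so nearby.

After shrinking $J$, the slopes $\alpha_1,\dots,\alpha_m$ therefore extend from $W\cap J$ to smooth, nowhere zero functions on $J$, with distinct values at each point, and
$$\prod_{k=0}^m(\partial_y-\alpha_k(\mathbf w)\partial_x)u=0\quad\text{on }X\times I\times J .$$

*Step 3: the slopes are constant.* At a point of $W\cap J$, apply Lemma 7 with $z=w_j$, keeping the other components of $\mathbf w$ fixed. Step 2 gives (a), the $(x,w_j)$-slices give (b), and Step 1 gives (c) for $k\ge1$. Thus $\partial_{w_j}^2\alpha_k=0$ on $W\cap J$, and hence on $J$.

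Repeat Step 2 and this argument with $x$ and $y$ interchanged. By density, the smooth slopes so obtained are the functions $1/\alpha_k$. On a smaller box we have
$$0=\partial_{w_j}^2\frac1{\alpha_k}=\frac{2(\partial_{w_j}\alpha_k)^2}{\alpha_k^3}$$
for all $j$. So every $\alpha_k$ is constant there.

*Step 4: from the box to the whole space.* The slices (4.2) with $\mathbf w\in W\cap J$ can now be represented with one finite set of directions. Take $(1,0)$, $(0,1)$ and the $(1,\alpha_k)$, and enlarge this set so that it has at least $N$ elements. Let $\mathbf c^1,\dots,\mathbf c^r$ be their normals in the $(x,y)$-plane. For any steps $s_i$, the function
$$v=\Delta_{s_1\mathbf c^1}\cdots\Delta_{s_r\mathbf c^r}f$$
vanishes on $\mathbb R^2\times(W\cap J)$. By continuity in $\mathbf w$ it vanishes on $\mathbb R^2\times J$.

All slices of $v$ are in $\mathcal R$, so every $(x,w_j)$-slice of $\Delta_{h\mathbf e^1}v$ has some type. Applying (2.1) for $j=1,\dots,n-2$ in succession gives $\Delta_{h\mathbf e^1}v\equiv0$ on $\mathbb R^n$. In the same way $\Delta_{h\mathbf e^2}v\equiv0$. Thus $v$ does not depend on $(x,y)$, and (3.1) holds after we adjoin one further vector, proportional to none of the $\mathbf c^i$. ∎

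*Remark.* Every pair of variables is needed. The function $\exp(x_1x_2+x_3+\dots+x_n)$ is one ridge function in each pair except $(x_1,x_2)$. It is not in $\mathcal R$, because $e^{xy}$ satisfies no equation (1.1).

*Remark.* The planes through the origin cannot replace the slices. On any such plane in $\mathbb R^3$, the function $f=\max_i|x_i|$ is the support function of a centrally symmetric polygon with at most six sides. It is therefore a sum of at most three terms $|\mathbf a\cdot\mathbf x|$. However, $f(1+s,1+t,1)=1+\max(0,s,t)$ near $(0,0)$, and
$$\partial_s\partial_t(\partial_s+\partial_t)\max(0,s,t)=-\delta_0 .$$
No nonzero differential operator with constant coefficients annihilates $\delta_0$. Hence $f\notin\mathcal R$.

## 5. $\mathcal R_m$

The number of terms is not preserved in Theorem 5. All slices of $\prod_{i=1}^n\cos x_i$ are in $\mathcal R_2$, yet this function has $2^{n-1}$ essential directions. To count terms we use all affine planes.

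**THEOREM 8.** *If the restriction of $f:\mathbb R^n\to\mathbb R$ to every two-dimensional affine plane is in $\mathcal R_m$, then*
$$f\in\mathcal R_m+\Pi_{2m-2}.$$
*For every $n\ge3$ and $m\ge2$, the statement is false with $\Pi_{2m-3}$ in place of $\Pi_{2m-2}$.*

The threshold is exactly the order $2m-1$ used in [5]. From that degree on, the directions found on different planes must fit together.

We use three classical facts about binary forms, which go back to Sylvester; see [9, Chapter 1]. For a nonzero linear form $\ell=As+Bt$ put $\ell^\perp=B\partial_s-A\partial_t$. Let $\ell_1,\dots,\ell_r$ be pairwise independent.

(i) The forms of degree $e$ annihilated by $\ell_1^\perp\cdots\ell_r^\perp$ are the linear combinations of the $\ell_k^e$. These powers are independent if $r\le e+1$.

(ii) The $2r$ forms $s\ell_k^{d-1}$, $t\ell_k^{d-1}$ are independent if $2r\le d+1$.

(iii) A form of degree at least $a+b-1$ which is annihilated by two coprime nonzero forms in $\partial_s,\partial_t$, of degrees $a$ and $b$, is zero.

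*Proof.* By Theorem 5, $f\in\mathcal R$. A *frame* is a linearly independent pair $(\mathbf u,\mathbf v)$. For every frame and every $\mathbf p\in\mathbb R^n$ there is a representation
$$f(\mathbf p+s\mathbf u+t\mathbf v)=\sum_jh_j(\mu_j(s,t)) \tag{5.1}$$
with at most $m$ pairwise independent linear forms $\mu_j$.

Call a direction $\mathbf a$ *forced* if, for an open dense set of frames and all $\mathbf p$, the form $(\mathbf a\cdot\mathbf u)s+(\mathbf a\cdot\mathbf v)t$ is a nonzero multiple of some $\mu_j$ in every representation (5.1). Finitely many distinct directions stay distinct for an open dense set of frames. So at most $m$ directions are forced. Call a frame *good* if it lies in the open dense sets belonging to all of them.

By Proposition 1, essential directions are forced. Hence $f=h+q$, where $h$ is a sum of ridge functions with forced directions and $q$ is a polynomial. Choose such a decomposition with $d=\deg q$ least, and suppose that $d\ge2m-1$. Let $F$ be the leading form of $q$. We show that $F$ is a sum of ridge functions with forced directions, which contradicts the choice of $q$.

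*Step 1: decomposition on each plane.* For a good frame put
$$\Phi(s,t)=F(s\mathbf u+t\mathbf v),\qquad G_{\mathbf p}(s,t)=(D_{\mathbf p}F)(s\mathbf u+t\mathbf v),$$
where $D_{\mathbf p}=\mathbf p\cdot\nabla$. The parts of $q(\mathbf p+s\mathbf u+t\mathbf v)$ of degrees $d$ and $d-1$ are $\Phi$ and $G_{\mathbf p}+\Psi$, with $\Psi$ independent of $\mathbf p$. The operator $L_{\mathbf p}=\prod_j\mu_j^\perp$ annihilates the restrictions of both $f$ and $h$. Therefore
$$L_{\mathbf p}\Phi=0,\qquad L_{\mathbf p}(G_{\mathbf p}+\Psi)=0. \tag{5.2}$$
By (i),
$$\Phi=\sum_{k=1}^r\varepsilon_k\ell_k^d,\qquad r\le m,\quad\varepsilon_k=\pm1, \tag{5.3}$$
with nonzero, pairwise independent $\ell_k$. Since $2m\le d+1$, (i) also shows that the directions of the $\ell_k$ are unique, and that they occur in every representation (5.1). With $P=\prod_k\ell_k^\perp$ we thus have
$$L_{\mathbf p}=PQ_{\mathbf p},\qquad\deg Q_{\mathbf p}\le m-r.$$

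The number $r$ is the dimension of the span of the derivatives of $\Phi$ of order $m-1$. It is therefore constant, and positive, near a good frame at which it is largest. Up to a factor, $P$ is the only form of degree $r$ annihilating $\Phi$, because the $\ell_k^{d-r}$ are independent. So $P$, its simple real factors, and the nonzero coefficients of $\Phi$ with respect to the corresponding powers can all be chosen to vary smoothly.

On a product of two small balls, consisting of good frames, (5.3) consequently holds with fixed signs and smooth
$$\ell_k=A_k(\mathbf u,\mathbf v)s+B_k(\mathbf u,\mathbf v)t .$$
Differentiate (5.3) with respect to $\mathbf u$, and then with respect to $\mathbf v$, in the direction $\mathbf p$:
$$sG_{\mathbf p}=d\sum_k\varepsilon_k\ell_k^{d-1}D^{\mathbf u}_{\mathbf p}\ell_k,\qquad tG_{\mathbf p}=d\sum_k\varepsilon_k\ell_k^{d-1}D^{\mathbf v}_{\mathbf p}\ell_k. \tag{5.4}$$

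*Step 2: $P$ annihilates $G_{\mathbf p}$.* Write $G=G_{\mathbf p}$ and $H=PG$. By (5.4), $P^2$ annihilates $sG$ and $tG$. It also annihilates $G$, since
$$\partial_s(sG)+\partial_t(tG)=(d+1)G.$$
Let $P_1,P_2$ be the partial derivatives of the polynomial $P$ with respect to its two arguments. Leibniz' rule gives
$$0=P^2(sG)=sP^2G+2P_1PG,$$
so $P_1H=0$. Similarly $P_2H=0$. Also, (5.2) at $\mathbf p$ and at $\mathbf 0$ gives $Q_{\mathbf 0}Q_{\mathbf p}H=0$.

As $P$ has no repeated factor, $P_1$ and $P_2$ have no common zero in $\mathbb C^2\setminus\{\mathbf 0\}$. Some linear combination of them is thus nonzero and coprime to $Q_{\mathbf 0}Q_{\mathbf p}$. The form $H$ has degree
$$d-1-r\ \ge\ (r-1)+2(m-r)-1 .$$
By (iii), $H=0$.

*Step 3: the directions fit together.* By Step 2 and (i), $G_{\mathbf p}$ is a linear combination of the $\ell_k^{d-1}$. Compare this with (5.4), using (ii). We obtain $D^{\mathbf u}_{\mathbf p}B_k=0$ and $D^{\mathbf v}_{\mathbf p}A_k=0$ for all $\mathbf p$. Hence $A_k=A_k(\mathbf u)$ and $B_k=B_k(\mathbf v)$.

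Next take $\mathbf p=\mathbf v$. Since
$$G_{\mathbf v}=\partial_t\Phi=d\sum_k\varepsilon_kB_k\ell_k^{d-1},$$
the first identity in (5.4) gives $B_k(\mathbf v)=\nabla A_k(\mathbf u)\cdot\mathbf v$. Fix $\mathbf u$ and put $\mathbf b^k=\nabla A_k(\mathbf u)$. Setting $(s,t)=(0,1)$ in (5.3), we find
$$F(\mathbf v)=\sum_{k=1}^r\varepsilon_k(\mathbf b^k\cdot\mathbf v)^d$$
on a ball, and hence everywhere.

Collect proportional terms and discard those which vanish. For an open dense set of good frames the remaining $\mathbf b^k$ stay nonzero and distinct. By uniqueness they give the directions in (5.3), and so they occur in every representation (5.1). They are forced, which is the required contradiction.

*Step 4: sharpness.* Let $f(\mathbf x)=|\mathbf x|^{2m-2}$. The facts we need about this form are classical; see Reznick [14]. On any affine plane, in suitable orthonormal coordinates, $f=(s^2+t^2+c)^{m-1}$. For $0\le j\le m-1$ the sum
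$$\sum_{k=0}^{m-1}\Big(s\cos\frac{\pi k}m+t\sin\frac{\pi k}m\Big)^{2j}$$
is a positive multiple of $(s^2+t^2)^j$, because all its nonconstant angular harmonics cancel. So $f$ is in $\mathcal R_m$ on every plane.

Suppose that $f\in\mathcal R_m+\Pi_{2m-3}$. By Proposition 1, $f$ would be a linear combination of at most $m$ powers $(\mathbf a^i\cdot\mathbf x)^{2m-2}$. Its derivatives of order $m-1$ would then span a space of dimension at most $m$.

On the other hand, $f$ is a positive multiple of $\int_{|\mathbf a|=1}(\mathbf a\cdot\mathbf x)^{2m-2}\,d\mathbf a$. Thus $p(D)^2f>0$ for every nonzero real form $p$ of degree $m-1$. The dimension in question is therefore $\binom{n+m-2}{m-1}$, which exceeds $m$ when $n\ge3$ and $m\ge2$. ∎

## 6. $\mathcal N_m$

We finally fix a transfer function $\sigma\in C(\mathbb R)$.

**THEOREM 9.** *If the restriction of $f:\mathbb R^n\to\mathbb R$ to every two-dimensional affine plane is in $\mathcal N$, then $f\in\mathcal N$. If $\sigma$ is bounded and all these restrictions are in $\mathcal N_m$, then $f\in\mathcal N_m$.*

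*Proof.* By Theorem 5, $f\in\mathcal R$. Choose a plane $E$ through the origin on which the orthogonal projections $\pi\mathbf a^i$ of the essential directions of $f$ are nonzero and pairwise independent. Write
$$f(\mathbf x)=\sum_{j=1}^mc_j\sigma(\mathbf w^j\cdot\mathbf x-b_j),\qquad\mathbf x\in E,$$
with $\mathbf w^j\in E$. Whenever $\mathbf w^j=d_j\pi\mathbf a^i$ with $d_j\ne0$, replace it by $d_j\mathbf a^i$. Leave the other weights unchanged. This defines a network $h\in\mathcal N_m$ on $\mathbb R^n$ which agrees with $f$ on $E$.

The difference $q=f-h$ is a polynomial plus a sum of ridge functions whose directions remain distinct on $E$. Since $q$ vanishes on $E$, Proposition 1 shows that $q$ is a polynomial. Its restriction to any line is a univariate network.

If $\sigma$ is bounded, then $q$ is bounded on every line. Hence $q$ is constant, and so $q=0$.

For general $\sigma$ and $q\ne0$, restrict $q$ to a line on which it has its full degree $k$. The univariate networks form a translation-invariant linear space. As this space contains a polynomial of degree $k$, it contains $\Pi_k$. Thus $\mathcal N$ contains every ridge polynomial of degree at most $k$. It follows that $q\in\mathcal N$, and so $f\in\mathcal N$. ∎

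*Remark.* Slices do not suffice here. Take the bounded function $\sigma(t)=|t+1|-|t-1|$ and
$$f(\mathbf x)=\sum_{\mathbf a\in\{1,2\}^3}(-1)^{a_1+a_2+a_3}\,|\mathbf a\cdot\mathbf x| .$$
When one variable is fixed, the eight terms form four pairs $\pm(|t+\delta|-|t-\delta|)$, where $t$ is affine in the other two variables and $\delta$ is constant. Each pair is zero or equals $\pm|\delta|\,\sigma(t/\delta)$. So every slice is in $\mathcal N_4$. But the profile of $f$ in the direction $(1,1,2)$ is $|t|$, which is not the sum of a bounded function and a polynomial. By Proposition 1, $f\notin\mathcal N$.
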